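# Long-Run Policy Gradient in POMDPs for Almost Every Belief-based Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a Partially Observable Markov Decision Process with continuous states, observations and actions, controlled by a deterministic function of finitely many belief features. Feedback can make the filter chaotic even when the state process mixes in one step. Pathwise gradient estimates then grow exponentially with the horizon, and the discounted performance can be nowhere differentiable. We prove that one continuous observation coordinate makes this loss of differentiability exceptional. For almost every smooth family of policies, and for all parameter values at once, the belief process has a spectral gap. The discounted performance is $C^\infty$ for every discount factor, and the average reward is $C^\infty$ on an open dense set of parameters. Where the belief process is mixing, a Particle Filter with $N$ particles reproduces the performance within $O(N^{-1/2})$ uniformly in time, and finite differences estimate the average-reward gradient at nearly the Monte Carlo rate. No contraction or controllability of the closed loop is assumed, and no noise is added to the actions.

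## 1 Introduction

A Partially Observable Markov Decision Process (POMDP) couples a hidden **state process** $(X_t)$, an **observation process** $(Y_t)$ and an **action process** $(A_t)$ in $\mathbb R^q$. The first state has density $\mu$. Given $X_t=x$, the observation has density $g(x,\cdot)$. Given also $A_t=a$, the next state has density $p(x,a,\cdot)$.

The **belief state** $b_t$ is the law of $X_t$ given $Y_{1:t}$ and $A_{1:t-1}$. We summarize it by the **belief features** $z_t=b_t(f)\in\mathbb R^K$ and use a **policy** $A_t=\pi_\theta(z_t)$, with $\theta\in\Theta=[-1,1]^d$. For a reward function $r$, write $R_t(\theta)=\mathbb E[r(X_t)]$. The finite-horizon, discounted and average performances are

$$J_n=\sum_{t=1}^nR_t,\qquad J_\gamma=\sum_{t\ge1}\gamma^{t-1}R_t,\qquad \bar J=\lim_{n\to\infty}J_n/n .$$

Coquelin, Deguest and Munos (2008) proposed to optimize such policies by gradient ascent, computing $b_t$ with a **Particle Filter** (PF). They estimate $\nabla J_n$ along a sample path, after removing the discontinuity due to resampling, and they remark that infinite horizons could also be treated. That remark raises a prior question: *does the long-run performance have a gradient, and can a PF find it?*

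The usual answers do not apply. The deterministic policy gradient theorem (Silver et al., 2014) uses a transition density for the variable on which the policy acts. The belief has none, since it is infinite dimensional and is driven by a finite-dimensional observation. Likelihood ratio formulas (Baxter & Bartlett, 2001) need randomized actions. Deterministic formulas for policies with memory (Heess et al., 2015) presuppose a differentiable value function. The ergodic theory of filters (Blackwell, 1957; Le Gland & Mevel, 2000; Chigansky & van Handel, 2010) concerns filters that do not act on the state. With feedback, a change of belief changes the action, which changes the next belief, and this loop can be expanding.

Section 2 gives the assumptions and recalls the PF. Section 3.1 shows that the answer is negative for some policies. Our main contribution, in Section 3.2, is that it is positive for **almost every** policy, however expanding the loop. Section 3.3 draws the consequences for PF-based policies, and Section 4 describes an example. Proofs are in the appendices.

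## 2 The belief process and Particle Filters

### 2.1 The exact filter

**(A1)** States and observations lie in cubes $X=[0,1]^{d_X}$ and $Y=[0,1]^{d_Y}$. The densities $\mu,p,g$ are bounded above and below by positive constants. The function $p$ is smooth in $(a,x')$, $g$ is smooth in $y$, and $\pi$ is smooth in $(\theta,z)$, each derivative being bounded. The functions $f$ and $r$ are bounded and measurable, and $\pi$ takes values in $[-1,1]^q$.

All actions taken will lie in $A=[-2,2]^q$. Distances in $\mathbb R^K$ are in the supremum norm.

Let $\eta_t$ be the law of $X_t$ given $Y_{1:t-1}$ and $A_{1:t-1}$, so that $\eta_1=\mu$. We identify a density with its logarithm in the Banach space $E$ of bounded measurable functions modulo constants, with norm $\|v\|=\sup v-\inf v$. Bayes' formula defines maps $Z$ and $\Phi$ such that

$$z_t=Z(\eta_t,Y_t),\qquad \eta_{t+1}=\Phi(\eta_t,Y_t,A_t).$$

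Given the past, $Y_t$ has density $G(\eta_t,y)=\eta_t(g(\cdot,y))$ and the reward has mean $\bar r(\eta_t)=\eta_t(r)$. Let $\mathcal B\subset E$ be the closure of the set reachable from $\mu$ by finitely many maps $\Phi(\cdot,y,a)$ with $(y,a)\in Y\times A$. We write $\partial_y$ for the derivative in the first coordinate $y^1$ of the observation.

**(A2)** At every $(\eta,y)\in\mathcal B\times Y$, some derivative $\partial_y^jZ(\eta,y)$ with $j\ge1$ is nonzero.

For a sensor analytic in $y^1$, (A2) only says that the features never ignore that coordinate. For instance, observe a nonconstant feature $f_1(X_t)$ in additive logistic noise, and map the result to $[0,1]$ by the logistic function. Then $g=e^{-f_1}/(1-y+ye^{-f_1})^2$, and $\partial_y\log g$ is strictly increasing in $f_1$. Hence $\partial_yb(f_1)=\mathrm{Cov}_b(f_1,\partial_y\log g)>0$, whatever the dimension of the state.

**Lemma 1.** *Assume (A1).*

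*(a) The maps $Z,\Phi,G,\bar r$ have bounded derivatives of every order $\ge1$, and $\|D_\eta\Phi\|\le\rho$ for some $\rho\in(0,1)$.*

*(b) $\mathcal B$ is compact. For $\delta\le1/2$ it is covered by $\exp(C\log^2\delta)$ balls of radius $\delta$.*

*(c) If (A2) also holds, there is $\alpha\in(0,1]$ such that, for all $\eta\in\mathcal B$, $z\in\mathbb R^K$ and $\delta>0$, an observation $y$ with density $G(\eta,\cdot)$ satisfies*

$$\mathbb P(|Z(\eta,y)-z|\le\delta)\le C\delta^\alpha,\qquad \mathbb P(|\partial_yZ(\eta,y)|\le\delta)\le C\delta^\alpha .$$

Under a policy, the **belief process** $(\eta_t)$ is a Markov chain on $\mathcal B$. Its transition operator and action values are

$$T_\theta V(\eta)=\int V\big(\Phi(\eta,y,\pi_\theta(Z(\eta,y)))\big)\,G(\eta,y)\,dy,\qquad Q_n(\theta,a;\eta,y)=T_\theta^n\bar r\big(\Phi(\eta,y,a)\big).$$

In particular $R_n(\theta)=T_\theta^{n-1}\bar r(\mu)$. The contraction in (a) holds for a fixed action, and does not extend to $T_\theta$.

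### 2.2 Control by a PF-based policy

We use the bootstrap filter. It draws $\widetilde x_t^i$ from $p(x_{t-1}^i,A_{t-1},\cdot)$, or from $\mu$ if $t=1$, independently for $i\le N$. It weights these particles by $g(\widetilde x_t^i,Y_t)$ and obtains $x_t^{1:N}$ by multinomial resampling. Put

$$z_t^N=\frac1N\sum_if(x_t^i),\qquad r_t^N=\frac1N\sum_ir(\widetilde x_t^i).$$

The PF-based policy plays $A_t=\pi_\theta(z_t^N)$. We keep $\eta_t$ and $z_t$ for the exact filter computed from the observations and actions that actually occur. The next lemma adapts the argument of Le Gland and Oudjane (2004) to actions that depend on the particles.

**Lemma 2.** *Under (A1), for any actions in $A$ computed from the particles, $\|z_t^N-z_t\|_{L^2}+\|r_t^N-\bar r(\eta_t)\|_{L^2}\le CN^{-1/2}$ for all $t$.*

This does not yet compare the performances of the two policies, because the loop can amplify an error in the action.

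## 3 The policy gradient over long horizons

When part of the dynamics is deterministic, Cai et al. (2018) prove that the gradient exists if the discount factor is small compared with the expansion rate, or under non-expansion conditions. Beyond that range the performance can be fractal (Wang et al., 2023). Parmas et al. (2018) document the explosion of pathwise estimates. Differentiability of long-run averages is known for systems with additive noise (Galatolo & Giulietti, 2019), and for degenerate noise once a spectral gap has been established (Hairer & Majda, 2010). Recent guarantees for particle beliefs (Lim et al., 2023; Tan & Xu, 2026) concern planning, with finite or discounted horizons. We know of no earlier result that gives a spectral gap or a long-run gradient for general expanding deterministic belief feedback.

### 3.1 Failure of the pathwise approach

Let $J_{n,\omega}(\theta)=\sum_{t\le n}r(X_t)$ be the return for fixed random numbers $\omega$. Its derivative is the quantity that the common-indices estimator of Coquelin et al. is designed to approximate.

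**Proposition 3.** *Let $\gamma,\varpi\in(0,1)$. The model of Section 4, with $d=1$, has the following properties.*

*(a) It satisfies (A1) and (A2), yet $J_\gamma$ is nowhere differentiable. For every $\theta$, the belief process has infinitely many ergodic invariant laws.*

*(b) For every policy $\pi_\theta+\xi$ with $\xi$ in a $C^1$ neighborhood of $0$, and all $n\ge3$, we have $\int_\Theta\mathbb E|\partial_\theta J_{n,\omega}|\,d\theta\ge c\,500^n$ with $c>0$.*

*(c) In a variant whose sensor returns one fixed reading with probability $\varpi$, $J_\gamma$ is nowhere differentiable for every policy $\pi_\theta+\xi$ with $\xi$ in a $C^1$ neighborhood of $0$.*

Thus a positive theorem must exclude some policies, cannot rest on bounding the pathwise derivative, and must use the continuity of the observations.

### 3.2 Almost every policy

We give "almost every" its usual meaning in function spaces, that of prevalence (Hunt et al., 1992): the property must hold almost surely after a random perturbation of an *arbitrary* family $\pi$.

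Fix a smooth function $\varphi$ with values in $[0,1]$ and compact support in $(-2,2)^K$, equal to $1$ on $[-1,1]^K$. For each resolution $P\in\{2,4,8,\dots\}$ define a **layer**

$$\xi_P(z)=\sum_{j\in\mathbb Z^K}\varphi(Pz-j)\big(\zeta_{P,j}+\zeta'_{P,j}(Pz-j)\big),\qquad \zeta_{P,j}\in\mathbb R^q,\quad \zeta'_{P,j}\in\mathbb R^{q\times K}.$$

All entries of all coefficients are independent, with density $\nu(s)\propto\exp(-1/(1-s^2))$ on $(-1,1)$. Put

$$\xi=\sum_P\sigma_P\,\xi_P,\qquad \sigma_P=\varepsilon P^{-\log_2P}.$$

For every draw, each derivative of $\xi$ is bounded by a constant times $\varepsilon$. Fix any $\varepsilon\in(0,1]$ small enough that $\xi$ takes values in $[-1,1]^q$.

**From now on the policy is $\pi_\theta^\xi=\pi_\theta+\xi$**, and $T_\theta$, $Q_n$, $R_n$ and the performances refer to it. The function $\xi$ is drawn once and is not averaged over in the performance. The policy remains smooth, stationary and deterministic.

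Write $[V]_\beta$ for the $\beta$-Hölder seminorm on $\mathcal B$. The next theorem is our main result.

**Theorem 4.** *Assume (A1) and (A2). For almost every $\xi$, the following hold.*

*(i) There are $\beta\in(0,1]$, $n_0\ge1$, $\kappa<1$ and $C$ such that, for all $\theta\in\Theta$ and $V\in C^\beta(\mathcal B)$,*

$$[T_\theta^{n_0}V]_\beta\le\kappa[V]_\beta+C\|V\|_\infty .\tag{1}$$

*(ii) For every $k$ there is $C$ such that, for all $n$, the derivatives of order at most $k$ of $Q_n$ in $(\theta,a)$ are bounded by $C\exp(C\log^2(n+2))$ on $\Theta\times A\times\mathcal B\times Y$.*

Inequality (1) gives the **spectral gap**, through the following classical fact (Ionescu Tulcea & Marinescu, 1950; Norman, 1972, Chapter 3). Suppose a Markov operator $T$ on a compact metric space is bounded on $C^\beta$ and satisfies (1). Then, for some integer $L\ge1$, $T^{nL}$ converges geometrically in operator norm to a projection of finite rank.

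So for every $\theta$ the belief process has finitely many ergodic invariant laws, and it converges exponentially fast up to a period. We call $\theta$ **mixing** if the projection has rank one, and then write $m_\theta$ for the invariant law.

For example, $\theta$ is mixing if repeating one observation value drives all beliefs to a common limit. Indeed, if $T_\theta^LV=V$, the sets where $V$ attains its maximum and its minimum are closed and stable under $L$ steps. Both contain that limit, so $V$ is constant.

**Theorem 5 (Policy gradient).** *For the same $\xi$:*

*(i) $J_\gamma$ is $C^\infty$ on $\Theta$ for every $\gamma<1$.*

*(ii) $\bar J$ exists on $\Theta$ and is $C^\infty$ on an open dense subset $\Theta_0$. Locally uniformly on $\Theta_0$, every derivative of $J_n/n$ converges to that of $\bar J$ at rate $O(1/n)$.*

*(iii) The mixing parameters form an open subset of $\Theta_0$. Locally uniformly on it, $\sup_{a,\eta,y}|\nabla_aQ_n|$ decays geometrically in $n$, and, with $z=Z(\eta,y)$,*

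$$\nabla\bar J(\theta)=\sum_{n\ge0}\iint D_\theta\pi_\theta(z)^{\top}\,\nabla_aQ_n\big(\theta,\pi^\xi_\theta(z);\eta,y\big)\,G(\eta,y)\,dy\,m_\theta(d\eta).$$

Both parts of Theorem 4 start from one observation. By Lemma 1(c), a trajectory seldom revisits a cell of a fine layer. **Almost every step therefore meets coefficients that have not been used before.**

For (ii), we hold the action fixed at such a step and move the derivative onto the density of the fresh coefficient. Only the rare revisits amplify the derivative.

For (i), we use the fresh slopes to prove that a scalar shift of the observations can cancel any variation of the initial belief. A determinant bound shows that bounded variations of the trajectory can move the features at most times. The random slopes turn this into control of every action coordinate at those times.

Three ingredients are borrowed. Averaging several orbits over a random perturbation comes from the transversality method (Solomyak, 1995; Tsujii, 2001). Cancelling a variation by shifting the noise is the approach of Hairer and Mattingly (2006). Bounding an inverse through the distance from one row to the span of the others is standard for random matrices (Rudelson & Vershynin, 2008).

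### 3.3 Finite-Difference estimation with a PF

Let $\widehat J(\theta)=\frac1n\sum_{t\le n}r_t^N$ be computed from one run of the PF-based policy $\pi^\xi_\theta$. Let $I_h=(\widehat J(\theta+h)-\widehat J(\theta-h))/2h$, where one coordinate of $\theta$ is moved.

**Theorem 6.** *For the same $\xi$, every mixing parameter has a neighborhood on which, for all $n$ and $N$,*

$$\big|\mathbb E^{\mathrm{PF}}[r(X_n)]-R_n(\theta)\big|\le CN^{-1/2},\qquad \|\widehat J(\theta)-\bar J(\theta)\|_{L^2}\le C\big(n^{-1/2}+N^{-1/2}\big).$$

*If the segment from $\theta-h$ to $\theta+h$ lies in that neighborhood, then*

$$\|I_h-\partial\bar J(\theta)\|_{L^2}\le C\Big(h^2+\frac{n^{-1/2}+N^{-1/2}}h\Big).$$

Since $\bar J$ is smooth, a difference scheme of order $k$ replaces $h^2$ by $h^k$. The best step then gives the error $O\big((n^{-1/2}+N^{-1/2})^{k/(k+1)}\big)$, for any $k$. Coquelin et al. recommend the smallest possible step for their estimator at a fixed horizon. Proposition 3(b) and Theorem 6 show that, over long horizons, a positive step can be exponentially better than the pathwise limit.

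## 4 An example

Take $X=[0,1]^2$ and $Y=[0,1]$, and identify $\mathbb R^2$ with $\mathbb C$. Let $s:\mathbb C\to\mathbb C$ be smooth and compactly supported, with $|s|\le4$ and $s(a)=a$ on $A$. Let $v:[0,1]\to[0,1]$ have mean $\bar v$. Let $e(x)=1$ if $x_2\ge1/2$ and $e(x)=-1$ otherwise. Define

$$p(x,a,x')=1+\tfrac18\mathrm{Re}\big(e^{-2\pi ix_1'}s(a)\big),\qquad g(x,y)=1+\tfrac12e(x)(v(y)-\bar v),$$

$$f(x)=\big(16e^{2\pi ix_1},\ \bar v+2e(x)\big),\qquad r(x)=16\cos2\pi x_1 .$$

The first state is drawn from $p$ with $A_0=1$. The observations are then independent and uniform, and direct integration gives

$$z_t=(A_{t-1},v(Y_t)),\qquad \mathbb E[r(X_{t+1})\mid Y_{1:t}]=\mathrm{Re}\,A_t .$$

We simulate $x_1$ by inverting its distribution function, and $(x_2,y)$ from separate random numbers. The unperturbed policy is

$$\pi_\theta(w,v)=e^{i\theta}(w/|w|)^D\chi_1(|w|)\chi_2(v),$$

where $D\ge1000/(\gamma\varpi)$ is an integer. The cutoffs are smooth with values in $[0,1]$, and $\chi_1$ equals $1$ on $[3/4,5/4]$ and vanishes outside $[1/2,3/2]$.

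For Proposition 3(a,b), take $v(y)=y$ and $\chi_2=1$. Then $\partial_yZ=(0,1)$, so (A2) holds. For (c), take $v(y)=y/2$ if $y\le1-\varpi$ and $v(y)=1$ otherwise, with $\chi_2=0$ on $[0,1/2]$ and $\chi_2(1)=1$.

The state forgets its past in one step, but the belief stores the last action exactly. In the first version, almost every small perturbation makes $J_\gamma$ smooth while the pathwise derivatives still explode. The smoothness comes entirely from cancellation between sample paths.

Our results have three limits. Assumption (A1) excludes Gaussian noise on unbounded spaces. We give no numerical bound on the spectral gap. We also do not prove that $\Theta\setminus\Theta_0$ has measure zero.

## A Proof of Lemmas 1 and 2

**Lemma 1.** (a) Let $b$ be the posterior obtained from $(\eta,y)$. For bounded $F$, the derivatives of $b(F)$ in $(\eta,y)$ are sums of joint cumulants under $b$ of $F$, of the directions in $E$, and of derivatives of $\log g$. They are therefore bounded, and the same argument applies to $\eta(F)$. Since $\Phi(x')=\log b(p(\cdot,a,x'))$, this proves the first claim.

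Moreover, $(D_\eta\Phi\,v)(x')$ is the mean of $v$ under the law proportional to $p(x,a,x')b(dx)$. All these laws dominate $(\inf p/\sup p)\,b$, which gives the contraction.

(b) By contraction, every reachable point is within $C\rho^s$ of a point reachable in at most $s$ steps. The latter is a Lipschitz function of its $O(s)$ observation and action coordinates, with a constant independent of $s$ for the supremum norm. Take $s$ of order $\log(1/\delta)$ and discretize these coordinates.

(c) By compactness there are $j_0$ and $c>0$ with $\max_{1\le j\le j_0}|\partial_y^jZ|\ge2c$ on $\mathcal B\times Y$. Each segment in the direction $y^1$ thus splits into a bounded number of intervals, on each of which some component of $Z$ has a derivative of fixed order $j\le j_0$ at least $c$ in absolute value.

The sublevel estimate states that $|F^{(j)}|\ge c$ on an interval implies $\mathrm{Leb}\{|F|\le\delta\}\le C_j(\delta/c)^{1/j}$ there (Carbery et al., 1999). Apply it to that component minus a constant and, if $j\ge2$, to its derivative. If $j=1$, the second event is empty on the interval for $\delta<c$. As $G$ is bounded, $\alpha=1/j_0$ works. $\square$

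**Lemma 2.** Put $\widehat\eta_1=\mu$ and $\widehat\eta_{t+1}=\frac1N\sum_ip(x_t^i,A_t,\cdot)$. Let $\widehat b_t$ be the posterior obtained from $(\widehat\eta_t,Y_t)$. Given the past and $Y_t$, the $\widetilde x_t^i$ are independent with average law $\widehat\eta_t$.

For a bounded function $F$ with values in a Hilbert space, the average of $g(\widetilde x_t^i,Y_t)(F(\widetilde x_t^i)-\widehat b_t(F))$ is therefore centered, with variance $O(1/N)$. The weights are bounded below, and resampling adds variance $O(1/N)$. Hence

$$\Big\|\frac1N\sum_iF(x_t^i)-\widehat b_t(F)\Big\|_{L^2}\le CN^{-1/2}\sup\|F\|.$$

Apply this to $F(x)=p(x,\cdot,\cdot)$, in a Sobolev space that embeds in $C(A\times X)$. The resulting bound is uniform in the action, so it holds at $A_t$. Since $p$ is bounded below, Lemma 1(a) gives

$$\|\widehat\eta_{t+1}-\eta_{t+1}\|\le\rho\|\widehat\eta_t-\eta_t\|+e_t,\qquad \|e_t\|_{L^2}\le CN^{-1/2}.$$

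Thus $\|\widehat\eta_t-\eta_t\|$ is $O(N^{-1/2})$ in $L^2$, uniformly in $t$. Conclude with $F=f$ and with the variance bound for $r_t^N-\widehat\eta_t(r)$. $\square$

## B Proof of Proposition 3

Let $\xi$ have modulus and Lipschitz constant at most $\delta=(1-\gamma)/10$. Fix readings $v_t$ with $\chi_2(v_t)=1$. The actions satisfy

$$a_t=e^{i(\theta+Du_{t-1})}+\xi(a_{t-1},v_t),$$

where $u_t(\theta)$ is a continuous argument of $a_t$ and $u_0=0$. With primes for derivatives in $\theta$, we claim that

$$u_t'\ge\tfrac34(1+Du_{t-1}'),\qquad |a_t'|\le2u_t'.\tag{2}$$

Put $c_t=1+Du_{t-1}'$. By induction, $|a_t'-ic_ta_t|\le\delta c_t+2\delta u'_{t-1}\le c_t/5$. Since $0.9\le|a_t|\le1.1$, we get $u_t'=\mathrm{Im}(a_t'/a_t)\ge\frac34c_t$ and $|a_t'|\le1.3\,c_t$. This proves (2).

**A nowhere differentiable series.** Let $F$ be $2$-Lipschitz with $|F-\mathrm{Re}|\le1/10$. Let $\lambda<1$ satisfy $\lambda D\ge1000$. We show that $S=\sum_t\lambda^tF(a_t)$ is nowhere differentiable.

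Given $\theta_0$ and large $n$, take an interval containing $\theta_0$ on which $u_n$ increases by $4\pi$. By (2), its length is $O((2/D)^n)$. Whenever $u_t$ increases by $2\pi/3$, $u_{t+1}$ increases by at least $4\pi$. Nested intervals therefore give points $\theta_\pm$ in our interval with $\pm\cos u_t(\theta_\pm)\ge1/2$ for all $t\ge n$.

The terms $t\ge n$ contribute at least $\lambda^n/2$ to $S(\theta_+)-S(\theta_-)$. By (2), the others contribute at most $16\pi\lambda^n\sum_{j\ge1}(2/\lambda D)^j\le\lambda^n/4$ in absolute value. As $\lambda D/2>1$, the difference quotients at $\theta_0$ are unbounded.

**(a)** Take $\xi=0$, $\lambda=\gamma$ and $F=\mathrm{Re}$, so that $S=J_\gamma$. Each periodic orbit of $a\mapsto e^{i\theta}a^D$ on the circle gives an ergodic invariant law.

**(b)** Given the observations, $J_{n,\omega}$ has mean $\sum_{t<n}\mathrm{Re}\,a_t$. Let $\Delta\ge\frac32(D/2)^{n-2}$ be the increase of $u_{n-1}$ over $\Theta$. The last term of this mean has total variation at least $1.8(\Delta/\pi-2)$. By (2), the others together have total variation at most $\Delta/100$. The mean thus has total variation at least $\Delta/2$, and Jensen's inequality concludes.

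**(c)** From the first reading different from $1$ onward, $\pi_\theta$ vanishes, and the actions follow $w_j=\xi(w_{j-1},v_j)$. Let $U(w)$ be the expectation of $\sum_{j\ge1}\gamma^j\mathrm{Re}\,w_j$ given $w_0=w$ and $v_1\ne1$. It does not depend on $\theta$, is $1$-Lipschitz, and is bounded by $1/10$. Conditioning on the time of that first reading gives

$$J_\gamma=\sum_{t\ge0}(\gamma\varpi)^t\big(\mathrm{Re}\,a_t+(1-\varpi)U(a_t)\big),$$

where $a_t$ is the orbit for $v_t\equiv1$. This is a series of the form $S$. $\square$

## C Proof of Theorem 4(i)

Here and in Appendix D, the constants $C$ and $\Lambda\ge2$ do not depend on $\xi,n,m,P$.

For $y=y_{1:n}$, let $F(\theta,\eta,y)$ be the belief $\eta_{n+1}$ reached in closed loop from $\eta_1=\eta$, and let $G_n(\theta,\eta,y)$ be the density of $y$. By Lemma 1(a), their first and second derivatives are bounded by $\Lambda^n$.

Put $\lambda=\rho^{-1/2}$ and $\chi_t=y_t^1(1-y_t^1)$. For $u\in\mathbb R^n$, let $\chi u$ be the shift of the observations that moves each $y_t^1$ by $\chi_tu_t$. Call $y$ **controllable** at $(\theta,\eta)$ if, for every $v\in E$ with $\|v\|\le1$, there is $u$ with

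$$|u|\le\lambda^n,\qquad \|D_\eta F\,v+D_yF\,(\chi u)\|\le\lambda^{-n/3}.\tag{3}$$

This is a closed condition, hence measurable.

We fix the constants in the following order, taking $\Lambda$ large enough for Step 1(c) as well.

- Choose $p_0>0$ with $\lambda^{-1/3}+10p_0\lambda\Lambda<1$, and $\tau>0$ with $\Lambda^{2\tau}\le\lambda^{1/4}$.
- Put $c_t=\chi_t\,\partial_yZ(\eta_t,y_t)$, and call $t$ *usable* if $|c_t|\ge\delta_0$. By Lemma 1(c), we can choose $\delta_0\in(0,1)$ so that each time is unusable with conditional probability at most $\tau p_0$.
- For large $n$, let $P$ be the least power of two with $P^\alpha\ge n^6$. Then $1/\sigma_P=\exp(O(\log^2n))$.

### Step 1: a criterion for controllability

Linearize along a trajectory, and multiply the variations at time $t$ by $\lambda^{t-1}$. With $v_t$, $u_t$, $w_t$ for the belief, the observation and the action, we obtain $v_1=v$ and

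$$v_{t+1}=\lambda\big(D_\eta\Phi\,v_t+\chi_t\,\partial_y\Phi\,u_t+D_a\Phi\,w_t\big),\qquad \dot z_t=D_\eta Z\,v_t+c_tu_t .$$

The policy imposes $w_t=H_t\dot z_t$, where $H_t=D_z\pi^\xi_\theta(z_t)$.

Regard $x=(u_t,w_t)_{t\le n}$ as a free Euclidean vector. Then $\dot z_t=S_tx+s_t$, where $S_t$ is linear and $s_t$, the contribution of $v$, is bounded. The constraints read

$$(Mx)_t\overset{\rm def}=w_t-H_tS_tx=H_ts_t,\qquad t\le n.\tag{4}$$

Since $\lambda\rho<1$, the scalar rows $M_{t,i}$ ($i\le q$) and $S_{t,e}$ ($e\le K$) have norm at most $C$. For the same reason, a solution with $|x|\le\lambda^{n/2}$ has $\|v_{n+1}\|\le C\lambda^{n/2}$. Undoing the scaling then gives (3) for large $n$.

Let $\mathcal V_{t,i}\supset\ker M$ be the common kernel of all rows of $M$ except $M_{t,i}$. Call the trajectory **successful** if it has at most $\tau n$ unusable times and

$$\big\|M_{t,i}|_{\mathcal V_{t,i}}\big\|\ge\sigma_P\big\|S_{t,e}|_{\mathcal V_{t,i}}\big\|\qquad\text{for all }t,i,e.\tag{5}$$

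We show that, for large $n$, a successful trajectory is controllable.

**(a) The determinant.** For usable $t$, let $\ell_t=S_{t,e}$ for some $e$ with $|c_{t,e}|\ge\delta_0$. Otherwise let $\ell_t(x)=u_t$. Form the square matrix with rows $\ell_1,M_{1,\cdot},\ell_2,M_{2,\cdot},\dots$ and columns $u_1,w_1,u_2,w_2,\dots$ It is lower triangular, with determinant at least $\delta_0^n$ in absolute value.

Subtract from each $\ell_t$ its projection on the row space of $M$. Hadamard's inequality gives

$$\prod_{t\le n}\big\|\ell_t|_{\ker M}\big\|\ge(\delta_0/C)^n .$$

Each factor is at most $C$. So there is $\delta_1>0$, independent of $n$, such that at most $\tau n$ factors are below $\delta_1$. Call $t$ *good* if it is usable and its factor is at least $\delta_1$. At most $2\tau n$ times are bad.

**(b) Good times.** If $t$ is good, (5) gives $\|M_{t,i}|_{\mathcal V_{t,i}}\|\ge\sigma_P\delta_1$ for every $i$. Hence there is $x^{t,i}$, of norm at most $1/(\sigma_P\delta_1)$, such that $Mx^{t,i}$ is the coordinate vector of index $(t,i)$.

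**(c) Solving (4).** Define $x^0$ recursively, with $u=0$, with $w_t=0$ at good times, and with $w_t=H_t(S_tx^0+s_t)$ at bad times. Each bad time multiplies $1+|x^0|_1$ by at most $\Lambda$, so $|x^0|\le\Lambda^{2\tau n}$.

This vector solves (4) at bad times, and leaves residuals of size at most $C\Lambda^{2\tau n}$ at good times. Cancel them with the vectors $x^{t,i}$. We obtain an exact solution with

$$|x|\le Cn\Lambda^{2\tau n}/(\sigma_P\delta_1)\le\lambda^{n/2}$$

for large $n$.

### Step 2: a layer redrawn at every step

Fix $(\theta,\eta)$ and all layers except $\xi_P$. Consider the auxiliary process in which $\xi_P$ is redrawn independently at each step, the same draw giving the action and the slope $H_t$. Success is defined from these data as above. By Markov's inequality, there are more than $\tau n$ unusable times with probability at most $p_0$.

Fix $t,i,e$. Let $j$ be a lattice point nearest to $Pz_t$, and put $o=(Pz_t-j)_e$. In the draw made at time $t$, let $\zeta=(\zeta_{P,j})_i$ and $\zeta'=(\zeta'_{P,j})_{ie}$. These two numbers affect the action only through $c=\zeta+o\zeta'$.

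Condition on $c$, on all other coefficients and on all observations. This fixes the trajectory, $S_t$ and $\mathcal V_{t,i}$. The row $M_{t,i}$ equals a fixed row minus $\sigma_PP\zeta'S_{t,e}$. By orthogonal projection, (5) can therefore fail for this triple only if $\zeta'$ lies in a fixed interval of length $2/P$.

The conditional density of $\zeta'$ is $\nu(\zeta')\nu(c-o\zeta')/\nu_o(c)$, where $\nu_o$ is the density of $c$ given $z_t$. As $|c|\le2$, we have $\mathbb E[1/\nu_o(c)]\le4$. The failure probability for the triple is thus at most $8\|\nu\|_\infty^2/P$. Altogether, the auxiliary process is unsuccessful with probability at most $p_0+Cn/P$.

### Step 3: a layer drawn once

Let $p(\xi)$ be the probability that the true trajectory from $(\theta,\eta)$ is unsuccessful. Run $m=n^3$ trajectories one after another, independently given $\xi$. Reveal the coefficients of index $j$ in $\xi_P$ only when a feature value with $|Pz-j|<2$ occurs. Given the past, the unrevealed coefficients keep their original law.

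Say that a step *returns* if its feature value is within $4/P$ of an earlier one, in any of the trajectories. By Lemma 1(c), this has conditional probability at most $CmnP^{-\alpha}$. A step that does not return uses only unrevealed coefficients.

Each trajectory can therefore be coupled with the auxiliary process until its first return. Given the earlier trajectories, it is unsuccessful with probability at most

$$p_0+Cn/P+Cmn^2P^{-\alpha}\le2p_0$$

for large $n$. It follows that $\mathbb E[p(\xi)^m]\le(2p_0)^m$, and so $\mathbb P(p(\xi)>4p_0)\le2^{-n^3}$.

By Lemma 1(b), $\Theta\times\mathcal B$ has a net of mesh $h_n=(\lambda\Lambda)^{-2n}$ with at most $e^{Cn^2}$ points. Apply the Borel–Cantelli lemma and Step 1. For almost every $\xi$ and all large $n$, the observations are controllable with probability at least $1-4p_0$ at every point of the net. Fix such $\xi$ and $n$.

### Step 4: the Hölder estimate

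Take $\theta\in\Theta$ and $\eta\ne\eta'$ in $\mathcal B$, and write $\eta'=\eta+\delta v$ with $\|v\|=1$. Let $\mathcal C$ be the controllable set at a net point nearest to $(\theta,\eta)$. Since $\Lambda^nh_n\le p_0$ for large $n$, it has probability at least $1-5p_0$ under $G_n(\theta,\eta,\cdot)$.

Fix a smooth partition of unity $(\psi_k)$ on $Y^n$, with supports of diameter at most $h_n$. If the support of $\psi_k$ meets $\mathcal C$, let $u^k$ solve (3) for $v$ at a point of the intersection. Otherwise put $u^k=0$. The function $u(y)=\sum_k\psi_k(y)u^k$ is bounded by $\lambda^n$, and its derivative is bounded by a constant $C_n$ independent of $\theta,\eta,v$. By convexity and the bound on second derivatives,

$$\|D_\eta F\,v+D_yF\,(\chi u(y))\|\le\lambda^{-n/3}+C(\lambda\Lambda)^nh_n\le2\lambda^{-n/3}$$

at $(\theta,\eta,y)$, for every $y\in\mathcal C$.

Suppose $\delta$ is below a threshold depending only on $n$. The map $y\mapsto y'=y+\delta\chi u(y)$ sends $Y^n$ injectively into itself, with Jacobian $1+O(C_n\delta)$. Its image thus misses a set of volume $O(C_n\delta)$. Changing variables,

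$$\Big|T_\theta^nV(\eta')-\int V(F(\theta,\eta',y'))\,G_n(\theta,\eta,y)\,dy\Big|\le C_n\delta\|V\|_\infty .$$

By Taylor's formula, $\|F(\theta,\eta',y')-F(\theta,\eta,y)\|$ is at most $3\lambda^{-n/3}\delta$ on $\mathcal C$. It is at most $(2\lambda\Lambda)^n\delta$ everywhere. With $\beta=1/n$, we conclude that

$$|T_\theta^nV(\eta')-T_\theta^nV(\eta)|\le\big(3^{1/n}\lambda^{-1/3}+10p_0\lambda\Lambda\big)[V]_\beta\,\delta^\beta+C_n\delta\|V\|_\infty .$$

The factor in parentheses is below $1$ for large $n$. For $\delta$ above the threshold, use the trivial bound $2\|V\|_\infty$. This proves (1) with $n_0=n$. Boundedness of $T_\theta$ on $C^\beta$, uniformly in $\theta$, follows from Lemma 1(a). $\square$

## D Proof of Theorem 4(ii)

Fix $k\ge1$ and $(\eta,y_0)\in\mathcal B\times Y$. Write $u=(\theta,a_0)$ and $Q(u)=Q_n(\theta,a_0;\eta,y_0)$. The symbol $\partial^\ell$ stands for any partial derivative of order $\ell$.

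**Lemma 7.** *If $n\ge1$, $m\ge2$ is even and $P^\alpha\ge mn^2$, then for every $u\in\Theta\times A$,*

$$\big(\mathbb E_\xi|\partial^kQ(u)|^m\big)^{1/m}\le C\big(n(m+\log P)^2/\sigma_P\big)^k .$$

*Proof.* Write $\sigma=\sigma_P$ and $\zeta_j=\zeta_{P,j}$, and condition on all other coefficients. The policy is $\Pi_\theta(z)+\sigma\sum_j\zeta_j\varphi(Pz-j)$. Its derivatives are bounded by constants, also after deleting any terms of the sum. We write $\nu$ also for the product density on $\mathbb R^q$.

**Step 1: free actions.** Let $b$ be the posterior obtained from $(\eta,y_0)$. For arbitrary actions $a=a_{0:n}$ and observations $y=y_{1:n}$, put

$$\Psi_r(y,a)=\int r(x_{n+1})\prod_{s=0}^np(x_s,a_s,x_{s+1})\prod_{s=1}^ng(x_s,y_s)\;b(dx_0)\,dx_{1:n+1}.$$

With the closed-loop actions inserted, $Q=\int\Psi_r\,dy$, and $\Psi_1$ is the density of the observations.

A derivative of order $\ell\le k$ in the actions affects at most $\ell$ factors, and $|\partial_a^\ell p|\le Cp$. The feature $z_s$ is a ratio of two integrals of the same kind, involving only $a_{0:s-1}$. Hence, uniformly in $n$ and $s$,

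$$|\partial_a^\ell\Psi_r|\le C\Psi_1,\qquad |\partial_a^\ell z_s|\le C\qquad(0\le\ell\le k).\tag{6}$$

We also use the following consequence of Faà di Bruno's formula, whose constant does not depend on the number of variables. Suppose that, at a given point and for $1\le\ell\le k$, we have $|\partial^\ell H|\le h\,c^\ell$ and $\sum_i|\partial^\ell x_i(u)|\le L^\ell$. Then

$$|\partial^\ell(H\circ x)|\le C_k\,h\,(cL)^\ell .\tag{7}$$

**Step 2: labels.** Consider $m$ trajectories with parameters $u_1,\dots,u_m$ and the same coefficients. Then $\mathbb E|\partial^kQ(u)|^m$ is obtained by applying $\partial^k$ in each $u_i$ to $\mathbb E\prod_iQ(u_i)$, and setting all $u_i=u$. Index the steps by $\tau=(i,s)$, with $i\le m$ and $1\le s\le n$, in lexicographic order.

Let $\psi_0(x)=\prod_e\nu(x_e)$ on $\mathbb R^K$, and let $\psi=\psi_0/\sum_j\psi_0(\cdot-j)$. In the integral for $\mathbb E\prod_iQ(u_i)$, insert

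$$1=\sum_{(j_\tau)}\prod_\tau\psi(Pz_\tau-j_\tau).$$

This amounts to giving each step a random *label* $j_\tau$ with $|Pz_\tau-j_\tau|<1$. Only $O(P^K)$ labels can occur. Call a step *isolated* if its label is at distance at least $3$ from the labels of all other steps. Let $B_i$ be the number of non-isolated steps of trajectory $i$, and put $B=\sum_iB_i$.

**Step 3: change of variables.** Fix the labels, the observations, and all coefficients except the $\zeta_{j_\tau}$ of isolated steps. Let $H_\tau$ be the policy with those coefficients deleted, evaluated at $z_\tau$. It depends only on $u_i$ and on the earlier actions of trajectory $i$. Where $\psi(Pz_\tau-j_\tau)\ne0$, the shape of $\varphi$ gives

$$a_\tau=H_\tau+\sigma\zeta_{j_\tau}\ \text{ if $\tau$ is isolated},\qquad a_\tau=H_\tau\ \text{ otherwise}.$$

We may use this recursion everywhere. It agrees with the true one until the first vanishing factor $\psi$, and then both integrands are zero.

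The map from the isolated coefficients to the isolated actions is now a triangular bijection, with diagonal entries $\sigma$. Take these actions as integration variables. The integrand becomes $\prod_iI_i(u_i)$, where

$$I_i=\Psi_r(y^i,a^i)\prod_{\tau=(i,s)}\psi(Pz_\tau-j_\tau)\prod_{\tau=(i,s)\text{ isolated}}\sigma^{-q}\,\nu\Big(\frac{a_\tau-H_\tau}\sigma\Big),$$

and the other actions are given by $a_\tau=H_\tau$. The integrand is smooth and the integration is over a bounded set, so we may differentiate under the integral.

**Step 4: derivatives of the integrand.** Isolated actions no longer depend on $u_i$. Append the actions one by one to the vector $u_i$. By (6) and (7), an isolated action leaves the scale $L$ in (7) unchanged, and any other action multiplies it by at most a constant $\Lambda$. The full vector thus has scale $\Lambda^{B_i}$.

For $|x|_\infty<1$, put $w(x)=1/(1-|x|_\infty)$. The form of $\nu$ gives

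$$|\partial^\ell\nu|\le Cw^{2\ell}\nu,\qquad |\partial^\ell\psi|\le Cw^{2\ell}\psi,\qquad \nu,\psi\le Ce^{-w/2}.$$

Outside the open unit cube, these functions vanish with all their derivatives. Let $W$ be the maximum of $w(Pz_\tau-j_\tau)$ over the steps and of $w(\zeta_j)$ over the possible labels.

Each $I_i$ has at most $2n+1$ factors, and $P\le1/\sigma$. By (6), (7) and Leibniz's rule,

$$|\partial^kI_i|\le C\big(nW^2\Lambda^{B_i}/\sigma\big)^k\,\bar I_i,$$

where $\bar I_i$ is $I_i$ with $\Psi_1$ in place of $\Psi_r$. Undo the change of variables and sum over the labels:

$$\mathbb E|\partial^kQ(u)|^m\le C^m(n/\sigma)^{km}\;\mathbb E\big[W^{2km}\Lambda^{kB}\big].\tag{8}$$

On the right, the coefficients have their original law, and the $m$ labelled trajectories are independent given the coefficients.

**Step 5: moments.** The bounds $\nu,\psi\le Ce^{-w/2}$ give $\mathbb Ee^{W/2}\le C(P^K+mn)\le CP^K$. Hence $\|W\|_{L^{4km}}\le C(m+\log P)$.

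Let $B'$ count the steps whose label is within distance $4$ of an earlier label. A non-isolated step not counted by $B'$ has a later step with label within distance $2$, and that later step is counted. Two uncounted steps cannot share such a later step, since their labels would be within distance $4$. So $B\le2B'$.

Given the coefficients and the earlier steps, a step is counted only if its feature lies in one of at most $mn$ balls of radius $5/P$. Lemma 1(c) yields

$$\mathbb E\Lambda^{2kB}\le(1+CmnP^{-\alpha})^{mn}\le e^{Cm}.$$

The Cauchy–Schwarz inequality in (8) proves the lemma. $\square$

To finish, take $m=2n^2$, and let $P$ be the least power of two with $P^\alpha\ge2n^4$. By Lemma 1(a), $\partial^kQ_n$ is $C^n$-Lipschitz on $\Theta\times A\times\mathcal B\times Y$. By Lemma 1(b), this set has a net of mesh $C^{-n}$ with $e^{O(n^2)}$ points. Summing $m$-th moments over the net costs only a constant factor in $L^m$. Therefore

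$$\mathbb E_\xi\sup|\partial^kQ_n|\le C(n^5/\sigma_P)^k\le C\exp(C\log^2(n+2)).$$

Markov's inequality with an extra factor $n^2$, followed by the Borel–Cantelli lemma, proves Theorem 4(ii). $\square$

## E Proof of Theorems 5 and 6

**Theorem 5(i).** For $n\ge2$,

$$R_n(\theta)=\int Q_{n-2}\big(\theta,\pi^\xi_\theta(Z(\mu,y));\mu,y\big)\,G(\mu,y)\,dy .$$

Theorem 4(ii) thus gives $\|R_n\|_{C^k}\le e^{o(n)}$ for every $k$. The series for $J_\gamma$ converges in every $C^k$.

**Theorem 5(ii).** By the spectral gap, the closed sets

$$\Theta^{(j)}=\{\theta:\ |R_{n+j!}(\theta)-R_n(\theta)|\le je^{-n/j}\text{ for all }n\},\qquad j\ge1,$$

cover $\Theta$. In particular $\bar J$ exists. By Baire's theorem, the union $\Theta_0$ of their interiors is open and dense.

On a cube we have the interpolation inequality

$$\|F\|_{C^k}\le C\|F\|_{C^0}^{1/2}\|F\|_{C^{2k}}^{1/2}.\tag{9}$$

Apply it to $F=R_{n+j!}-R_n$ on a cube inside $\Theta^{(j)}$. These differences decay geometrically in every $C^k$. So $R_n$ converges geometrically in $C^k$ along each residue class modulo $j!$. Averaging over the classes proves the claim.

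**Theorem 5(iii).** Apply (1) to $V$ minus a constant, and iterate. For some $\kappa_1<1$ and all $\theta$,

$$[T_\theta^nV]_\beta\le C\kappa_1^n[V]_\beta+C\,\mathrm{osc}\,V.$$

If $\theta_0$ is mixing, then $\mathrm{osc}\,T_{\theta_0}^nV\le C\kappa_1^n[V]_\beta$, after increasing $\kappa_1$ if needed. Lemma 1(a) gives $\|T_\theta^nV-T_{\theta_0}^nV\|_\infty\le C_n|\theta-\theta_0|^\beta[V]_\beta$. Combining these bounds,

$$[T_\theta^{2n}V]_\beta\le\big(C\kappa_1^n+C_n|\theta-\theta_0|^\beta\big)[V]_\beta .$$

Choose $n$, and then a neighborhood of $\theta_0$, so that this factor is at most $1/2$. There, $T_\theta^nV$ converges to a constant at a uniform geometric rate. The neighborhood therefore consists of mixing parameters and lies in some $\Theta^{(j)}$.

The oscillation of $Q_n$ in $a$ also decays geometrically. Apply (9) on the cube $A$, together with Theorem 4(ii). For some $\kappa_2<1$, uniformly on the neighborhood,

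$$\sup_{a,\eta,y}|\nabla_aQ_n|\le C\kappa_2^n.\tag{10}$$

Now consider any controller that chooses $A_t\in A$ from the observations and its own random numbers, and put $\bar A_t=\pi^\xi_\theta(z_t)$. Telescoping $\mathbb E[T_\theta^{n-t}\bar r(\eta_t)]$ in $t$ gives the performance difference identity (Kakade & Langford, 2002):

$$\mathbb E[r(X_n)]-R_n(\theta)=\sum_{t<n}\mathbb E\big[Q_{n-t-1}(\theta,A_t;\eta_t,Y_t)-Q_{n-t-1}(\theta,\bar A_t;\eta_t,Y_t)\big].\tag{11}$$

Take the controller $\pi^\xi_{\theta'}$ and let $\theta'\to\theta$. We obtain

$$\nabla R_n(\theta)=\sum_{t<n}\mathbb E\big[D_\theta\pi_\theta(z_t)^\top\nabla_aQ_{n-t-1}(\theta,\bar A_t;\eta_t,Y_t)\big].$$

Let $n\to\infty$. The left side tends to $\nabla\bar J$ by the proof of (ii). The law of $\eta_t$ converges weakly to $m_\theta$, and (10) dominates the sum. This gives the stated formula. $\square$

**Theorem 6.** For the PF-based policy, Lemma 2 gives $\|A_t-\bar A_t\|_{L^2}\le CN^{-1/2}$. The first bound follows from (10) and (11).

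For the second, let $U=\sum_{n\ge0}(T_\theta^n\bar r-\bar J)$. This function is bounded and solves $U-T_\theta U=\bar r-\bar J$. By (10), $U(\Phi(\eta,y,a))$ is uniformly Lipschitz in $a$. With $\bar\eta_{t+1}=\Phi(\eta_t,Y_t,\bar A_t)$,

$$\bar r(\eta_t)-\bar J=\big[U(\eta_t)-U(\eta_{t+1})\big]+\big[U(\eta_{t+1})-U(\bar\eta_{t+1})\big]+\big[U(\bar\eta_{t+1})-T_\theta U(\eta_t)\big].$$

The first terms telescope. The second terms are $O(N^{-1/2})$ in $L^2$. The third terms are bounded martingale differences. Average over $t\le n$, and replace $\bar r(\eta_t)$ by $r_t^N$ using Lemma 2. This proves the bound on $\widehat J$. The bound on $I_h$ follows from Taylor's formula for the smooth function $\bar J$. $\square$
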